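# Limits of Distance Histograms for Measuring Information Flow in Noisy Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Histograms of distances between hidden representations are used as evidence of clustering, and hence of compression, in deep neural networks (DNNs). We ask how much they reveal about $I(X;T)$ when $X$ is uniform on $m$ samples and $T$ is a deterministic representation plus isotropic Gaussian noise. Two layers with identical histograms of pairwise distances can carry $(1-\epsilon)\log m$ and $O_\epsilon(1)$ nats, and the largest possible ratio is $(1-1/\sqrt2+o(1))\log_2m$. If every sample has its own histogram, the supremum of the ratio is exactly 2. Histograms of larger configurations do not close the gap in any stable way. We construct layers of width $O(m\log m)$ that carry at least $(1-\epsilon)\log m$ and at most $(3/4+\epsilon)\log m$ nats, yet whose per-sample histograms of $k$-point configurations agree in every bin up to relative error $O(m^{-c})$, for all $k\le c\log m/\log\log m$, where $c=c(\epsilon)>0$. All examples are realized by the first hidden layer of a tanh network with hand-chosen weights.

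## 1. Introduction

Shwartz-Ziv & Tishby (2017) reported that the mutual information $I(X;T_\ell)$ between the input of a DNN and its $\ell$th hidden layer falls during training. Goldfeld et al. (2019) made this quantity meaningful by adding Gaussian noise to each neuron, and traced its decrease to the clustering of representations. Their estimator is costly in wide layers, and binned entropy saturates there. To follow clustering in such layers they plot histograms of within-class and between-class distances (their Fig. 8), and they close by asking for efficient ways to track clustering in high dimension.

Their link between distance histograms and compression is empirical. We ask how far it can be turned into a guarantee. If two layers have the same histograms, how different can their information be?

The closest earlier result is due to Kolchinsky & Tracey (2017), whose pairwise bounds were applied to DNNs by Saxe et al. (2018). These bounds use one histogram per sample, and they determine the information within a factor of 4. We know of no earlier example that quantifies the unavoidable loss. Adilova et al. (2026) found experimentally that class-wise clustering and mutual information need not move together. In geometry, non-congruent sets with the same distances are classical (Rosenblatt & Seymour, 1982), although generic configurations are determined by their distances (Boutin & Kemper, 2004). Per-point and multi-point versions were studied by Mémoli (2011) and Pozdnyakov et al. (2020). Non-congruence alone says little here, since non-congruent sets can carry nearly the same information.

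In Section 3 we find the worst-case ratio for pairwise distances. For the pooled histograms of Goldfeld et al. it is $(1-1/\sqrt2+o(1))\log_2m$, where $m$ is the number of samples. For per-sample histograms it is 2. Section 4 gives the example behind the latter value: a rearrangement that removes half of the information without changing the list of distances seen from any sample.

Triangles expose that example, so one may hope that statistics of larger configurations converge to the truth. Section 5 rules this out for estimators that tolerate polynomially small relative errors in the counts. A quarter of the information can be hidden from per-sample histograms of all orders up to $c\log m/\log\log m$. Proofs are collected in Appendix B.

## 2. Preliminary Definitions

**Noisy Layers:** Let $[m]=\{1,\dots,m\}$ and let $X$ be uniform on a dataset $\{x_i\}_{i\in[m]}$. We study $T=f(X)+Z$, where $f$ is deterministic and $Z\sim\mathcal N(0,\beta^2\mathrm I_d)$ is independent of $X$. This is the first hidden layer of the noisy DNN of Goldfeld et al., or any layer if noise is injected only there. The list $s=(s_i)_{i\in[m]}$ with $s_i=f(x_i)$ is the *constellation*. Points may repeat, and the width $d$ is unrestricted unless stated. We rescale so that $\beta=1$ and write $D_{ij}=\|s_i-s_j\|^2$. Logarithms are natural unless a base is shown.

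**Mutual Information:** Write $I(s)=I(X;T)$. Then

$$
I(s)=-\frac1m\sum_{i}\mathbb E\log\rho_i(Z),\qquad \rho_i(z)=\frac1m\sum_j e^{\langle z,s_j-s_i\rangle-D_{ij}/2}. \tag{1}
$$

We have $I(s)\le\log m$, and values near $\log m$ mean that the layer has compressed almost nothing. For $\lambda>0$ set

$$
K_\lambda(s)=-\frac1m\sum_i\log\Big(\frac1m\sum_je^{-\lambda D_{ij}}\Big).
$$

Kolchinsky & Tracey (2017, Eqs. (12) and (13)) proved that

$$
K_{1/8}(s)\le I(s)\le K_{1/2}(s). \tag{2}
$$

Jensen's inequality gives $K_{1/2}\le4K_{1/8}$, which is the factor of 4 mentioned above.

**Distance Histograms:** For $k\ge2$ and a $k\times k$ matrix $\Delta$, let $N_i^k(\Delta)$ count the tuples $(j_2,\dots,j_k)\in[m]^{k-1}$ for which $(s_i,s_{j_2},\dots,s_{j_k})$ has squared-distance matrix $\Delta$. We call $N_i^k$ the *order-$k$ histogram of sample $i$*. The *per-sample histograms* are the $N_i^2$, and the *pooled histogram* is $\sum_iN_i^2$.

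Two constellations $s,s'$ of size $m$ are *$\delta$-close at order $k$* if

$$
e^{-\delta}N_i^k(\Delta)\le N_i'^{\,k}(\Delta)\le e^{\delta}N_i^k(\Delta)\qquad\text{for all }i\text{ and }\Delta .
$$

In particular, they have the same empty bins. Our bins are single values, so equality and closeness persist under any coarser binning. Appendix A shows how to add class labels to each example and how to realize it in a tanh network.

## 3. Mutual Information from Pairwise Distances

### 3.1. Pooled Histograms

Let $\Gamma_m$ be the supremum of $I(s)/I(s')$ over constellations of size $m$ with the same pooled histogram and $I(s')>0$.

**Theorem 1.** *The following hold.*

1. *Fix an integer $r\ge2$. For all large $m$ there are constellations $s,s'$ with the same pooled histogram such that*
$$I(s)\ge(1-r^{-1/2})\log m-O(1),\qquad I(s')\le\log r .$$
2. *As $m\to\infty$, $\ \Gamma_m=\big(1-\tfrac1{\sqrt2}+o(1)\big)\log_2m$.*

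Theorem 1 is proven in Appendix B.2. The example is elementary: $r$ equal clusters produce as many coincident pairs as one cluster of size about $m/\sqrt r$ among singletons. It is the simplest case of the moment matching used in entropy estimation (Wu & Yang, 2016). Part 2 shows that, asymptotically, no Euclidean geometry is worse than this example with $r=2$.

### 3.2. Per-Sample Histograms

Pooling forgets which samples the short distances belong to. Keeping one histogram per sample repairs most of the damage.

**Theorem 2.** *The following hold.*

1. *Every constellation satisfies*
$$\tfrac12K_{1/2}(s)\le I(s)\le K_{1/2}(s).$$
*Hence $I(s)\le2I(s')$ whenever $s$ and $s'$ have the same per-sample histograms.*
2. *For every $\epsilon>0$ there are arbitrarily large $m$ and constellations $s,s'$ with the same per-sample histograms such that*
$$I(s)\ge(1-\epsilon)\log m,\qquad I(s')\le(\tfrac12+\epsilon)\log m .$$

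Part 1 is proven in Appendix B.3 and Part 2 in Section 4. Thus $K_{1/2}/\sqrt2$ is always within a factor $\sqrt2$ of $I(X;T)$, and no function of the per-sample histograms has a better worst-case factor.

## 4. Compression Without Visible Clustering

Fix an odd $w\ge3$ and an integer $n\ge2$. There are $w$ groups, each with $n$ samples called *hubs* and $(w-1)n$ samples called *leaves*, so $m=w^2n$. Index the leaves of group $g$ by
$$(b,\sigma,j)\in[(w-1)/2]\times[2]\times[n].$$
Two leaves are *linked* if they share $g$ and $b$ and agree in exactly one of $\sigma$ and $j$. Each leaf is linked to $(n-1)+1=n$ others.

Let $\alpha^2=2\log n$, and let all vectors named below be orthonormal. Place the samples of group $g$ as follows.

| | $s$ | $s'$ |
|---|---|---|
| every hub | $\alpha e_g$ | $\alpha\big(\tfrac12e_g+\tfrac12e'_g+\tfrac1{\sqrt2}e_0\big)$ |
| leaf $(b,\sigma,j)$ | $\alpha(e_g+f_{g,b,\sigma,j})$ | $\alpha\big(e_g+\tfrac1{\sqrt2}u_{g,b,\sigma}+\tfrac1{\sqrt2}v_{g,b,j}\big)$ |

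In units of $\alpha^2$, the squared distances between distinct samples are:

| Pair | $s$ | $s'$ |
|---|---|---|
| hubs of the same group | 0 | 0 |
| hubs of different groups | **2** | **1** |
| hub and leaf of the same group | **1** | **2** |
| hub and leaf of different groups | 3 | 3 |
| linked leaves | **2** | **1** |
| unlinked leaves of the same group | 2 | 2 |
| leaves of different groups | 4 | 4 |

Seen from a leaf, $n$ hubs move from 1 to 2 while $n$ linked leaves move from 2 to 1. Seen from a hub, $(w-1)n$ leaves move from 1 to 2 while $(w-1)n$ hubs move from 2 to 1. Every per-sample histogram is therefore unchanged.

We bound the information with Lemma 1 of Appendix B.1. In $s$, the leaves of each group form a translate of an orthogonal family of norm $\alpha$, so

$$
I(s)\ge(1-1/w)(\log n-\alpha-1).
$$

Split $s'$ into $w^2$ parts: the hubs of each group, and the leaves with each value of $(g,b,\sigma)$. Each part lies within squared distance $\alpha^2/2$ of a point, so

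$$
I(s')\le2\log w+\tfrac12\log n .
$$

Taking $w>1/\epsilon$ and then $n$ large proves Part 2 of Theorem 2. ∎

The two layers differ in what a near neighbor means. In $s'$ the near neighbors of a leaf are other leaves, with which the channel confuses it. In $s$ they are copies of a hub, which is close to many well-separated leaves.

## 5. Higher-Order Histograms

Histograms of order 3 distinguish the two layers of Section 4, because they show whether the near neighbors of a leaf coincide. Our last example uses hubs that imitate a cluster at every order up to $c\log m/\log\log m$.

**Theorem 3.** *For every $\epsilon\in(0,1/8)$ there is $c>0$ with the following property. For arbitrarily large $m$ there are constellations $s,s'$ of size $m$, in dimension $O(m)$, that are $m^{-c}$-close at every order $k\le c\log m/\log\log m$ and satisfy*

$$
I(s)\ge(1-\epsilon)\log m,\qquad I(s')\le(\tfrac34+\epsilon)\log m .
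$$

Theorem 3 is proven in Appendix B.4. Unlike Theorems 1 and 2, it gives closeness rather than equality. The error is relative, however, so the theorem controls even the rarest configurations. An estimator whose output moves by $o(\log m)$ between $m^{-c}$-close constellations must err by at least $(1/8-\epsilon-o(1))\log m$ on one of the two layers.

In the construction, each leaf is a word of a sparse superposition code (Joseph & Barron, 2012) plus a direction of its own. The layer $s$ uses all words. The layer $s'$ uses about the square root of that number, so its leaves form much larger clusters. Both layers contain the same vanishing fraction of hubs, obtained by erasing about half of a word and doubling about half. Any inner products that a word has with a few given points are reproduced exactly by some hub. There are few distinct hubs, so each can be repeated often enough to mask the clusters of $s'$.

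**Remark 1 (Replica Moments).** The replica method computes (1) by extrapolating the integer moments

$$
\mathbb E\rho_i(Z)^r=m^{-r}\sum_{j_1,\dots,j_r}\exp\Big(\sum_{a<b}\langle s_{j_a}-s_i,s_{j_b}-s_i\rangle\Big),
$$

a step long known to be delicate (van Hemmen & Palmer, 1979). Each moment is a nonnegative combination of the counts $N_i^{r+1}(\Delta)$, and this remains true at any other noise level. For the layers of Theorem 3, all moments with $r+1\le c\log m/\log\log m$ therefore agree within a factor $e^{m^{-c}}$, for every sample and every noise level at once.

**Remark 2 (Distances from Noisy Points).** The obstruction disappears if distances are measured from noisy outputs, as in the Monte Carlo step of Goldfeld et al. With independent noises $Z_i$, the average $\hat I=-\frac1m\sum_i\log\rho_i(Z_i)$ is unbiased by (1). The gradient of $\log\rho_i$ at $z$ is $\mathbb E[f(X)\mid T=s_i+z]-s_i$. Applying the Gaussian Poincaré inequality, as they do, gives

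$$
\operatorname{var}(\hat I)\le\frac1m\mathbb E\big\|f(X)-\mathbb E[f(X)\mid T]\big\|^2\le\frac{2I(s)}m ,
$$

where the last step follows from (8) below. Thus $m^2$ distances from noisy points determine the information up to a vanishing error.

## 6. Conclusions and Future Work

We compared an almost lossless layer with other layers that show the same distance statistics. Such a layer may have lost (1) almost all of the information, if the pooled histograms are equal; (2) half of it, and no more, if the per-sample histograms are equal; and (3) a quarter of it, if the per-sample histograms of orders up to $c\log m/\log\log m$ are polynomially close. Distance histograms can therefore certify compression only coarsely. Among pairwise ones, the per-sample histograms are the ones to record.

These are worst-case statements, and we do not claim that training produces our examples. We do not know whether $3/4$ is optimal in Theorem 3, or whether closeness can be replaced by equality there. Our last two examples also rely on a minority of atypical samples. It is open whether a gap persists at all orders when the symmetries of each constellation act transitively on its samples.

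## A. Realizing the Examples in a Network

**Weights:** Each example has $O(m)$ coordinates, of magnitude $O(\beta\sqrt{\log m})$ after undoing the rescaling. Replacing every coordinate by $p$ copies divided by $\sqrt p$ is an isometry, and it preserves $I(s)$. For fixed $\beta$, some $p=O(\log m)$ places the constellation in $(-1,1)^d$ with $d=O(m\log m)$. Take one-hot inputs, zero bias, and a weight matrix $\mathrm W$ whose $i$th column is $\operatorname{artanh}(s_i)$. Then $\tanh(\mathrm Wx_i)=s_i$.

**Labels:** Replace each $s_i$ by two samples $(s_i,yA)$ with labels $y\in\{0,1\}$, where $A>0$, and treat $s'$ in the same way. This adds $A^2$ to the squared distances between classes. Hence equality or closeness holds separately for every pattern of labels, including the within-class and between-class histograms. The information grows by at most $\log2$. For $A$ larger than both diameters, every between-class distance exceeds every within-class distance in both layers.

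**Narrow Layers:** The $p$-fold Cartesian power of a constellation multiplies $\log m$, $d$ and $I(s)$ by $p$, and convolves the histograms. Equality of histograms is preserved. Powers of one sufficiently large example thus give Part 2 of Theorem 2 at width $O_{\epsilon,\beta}(\log m)$. At that width they also give equal pooled histograms with $I(s)\ge(1-\epsilon)\log m$ and $I(s')\le\epsilon\log m$.

## B. Proofs

### B.1. Elementary Bounds

**Lemma 1.** *The following hold.*

*(a) Partition $[m]$ into parts with proportions $\theta_a$ and sub-constellations $s^a$, and let $A$ be the part containing $X$. Then $I(s)=I(A;T)+\sum_a\theta_aI(s^a)$, where $0\le I(A;T)\le H(A)$.*

*(b) For every point $y$, $\ I(s)\le\frac1{2m}\sum_i\|s_i-y\|^2$.*

*(c) If $s$ is a translate of $N$ orthogonal vectors of norm $\alpha$, then $I(s)\ge\min\{\log N,\alpha^2/2\}-\alpha-1$.*

*Proof.* Part (a) is the chain rule. For (b), bound $I(s)$ by the average divergence of $\mathcal N(s_i,\mathrm I)$ from $\mathcal N(y,\mathrm I)$. For (c), by symmetry it suffices to consider

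$$
\rho_1(Z)=\frac1N\Big(1+\sum_{j\ge2}e^{\alpha(Z_j-Z_1)-\alpha^2}\Big),
$$

where the $Z_j$ are the noise coordinates along the $N$ vectors. Jensen's inequality in $Z_2,\dots,Z_N$ gives

$$
I(s)\ge-\mathbb E\log\big(N^{-1}+e^{-\alpha Z_1-\alpha^2/2}\big)\ge\min\{\log N,\alpha^2/2\}-\alpha\mathbb E|Z_1|-\log2 .\qquad∎
$$

### B.2. Proof of Theorem 1

#### B.2.1. The Example

In both constellations, samples of the same cluster coincide, and different clusters sit at orthogonal vectors of squared norm $4\log m$. The pooled histogram is then determined by the number of coincident pairs.

Let $s'$ have $r$ clusters whose sizes differ by at most one, so that $I(s')\le\log r$. It has $P=m^2/(2r)+O(m)$ unordered coincident pairs. Let $b_0=m/\sqrt r+O(1)$ be the largest integer with $\binom{b_0}2\le P$. The remainder is less than $b_0$. By Gauss's theorem on triangular numbers it equals $\binom{b_1}2+\binom{b_2}2+\binom{b_3}2$ for some $b_1,b_2,b_3=O(\sqrt m)$.

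Let $s$ have clusters of sizes $b_0,\dots,b_3$, with the remaining $(1-r^{-1/2})m-O(\sqrt m)$ samples as singletons. The pooled histograms agree. In the average defining $K_{1/8}(s)$, each singleton contributes at least $\log(m/2)$ and all other terms are nonnegative. Now (2) gives Part 1, and the case $r=2$ gives the lower bound in Part 2.

#### B.2.2. The Upper Bound

Let $s,s'$ have the same pooled histogram, and put $L=\log m$. All $o(1)$ terms below depend only on $m$. Call a pair *far* if its squared distance exceeds $\sqrt L$. Let $q$ be the fraction of ordered pairs that are far, and let $u=m^{-2}\sum_{i,j}(1-e^{-D_{ij}/2})$. Both numbers are the same for $s$ and $s'$.

**Bounding $I(s)$ from above:** Call $i$ *isolated* in $s$ if fewer than $m/L$ samples are not far from it. Let $\theta$ be the fraction of isolated samples. Counting the pairs that are not far gives

$$
1-q\le(1-\theta)^2+2\theta/L. \tag{3}
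$$

Let $\kappa_i=-\log(\frac1m\sum_je^{-D_{ij}/2})$. Always $\kappa_i\le L$, and $\kappa_i\le\sqrt L/2+\log L$ if $i$ is not isolated. Also $\kappa_i\le(1+\kappa_i)(1-e^{-\kappa_i})$, and the average of $1-e^{-\kappa_i}$ is $u$. By (2),

$$
I(s)\le\theta L+(1+\sqrt L/2+\log L)\,u. \tag{4}
$$

**Bounding $I(s')$ from below:** Let $p_i=\frac1m\sum_je^{-D'_{ij}/8}$. By (2) and the inequality $1-e^{-4x}\le4(1-e^{-x})$,

$$
I(s')\ge-\frac1m\sum_i\log p_i\ge\frac1m\sum_i(1-p_i)\ge\frac u4. \tag{5}
$$

Put $\eta=e^{-\sqrt L/32}$, and define $\tau\in[0,1]$ by $\tau(2-\tau)=(1-\eta)q$. If $f_i$ is the fraction of samples far from $i$ in $s'$, then $1-p_i\ge(1-\eta)f_i$. Jensen's inequality in the first bound of (5) gives

$$
I(s')\ge-2\log(1-\tau). \tag{6}
$$

For small $\tau$ we need an analog of an inequality of Harremoës & Topsøe (2001) between entropy and collision probability. The function

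$$
\chi(p)=\frac{-\log p}{1-p}=\int_0^1\frac{dt}{1-t+tp}
$$

is convex and decreasing on $(0,1]$. If $(i,j)$ is far, every point is at squared distance more than $\sqrt L/4$ from $s'_i$ or from $s'_j$. Hence $p_i+p_j\le1+\eta$. Using $-\log p_i\ge(1-\eta)f_i\chi(p_i)$ and the symmetry of the far relation,

$$
I(s')\ge\frac{1-\eta}{m^2}\sum_{(i,j)\text{ far}}\frac{\chi(p_i)+\chi(p_j)}2\ge\tau(2-\tau)\,\chi\Big(\frac{1+\eta}2\Big). \tag{7}
$$

Let $\tau_*=1-1/\sqrt2$, so that $\tau_*(2-\tau_*)=1/2$. If $\tau\ge\tau_*$, then (6) and convexity give $I(s')\ge(\tau/\tau_*)\log2$. If $\tau\le\tau_*$, then (7) and $\chi(1/2)=2\log2$ give the same bound up to a factor $1-o(1)$.

**Conclusion:** Let $\zeta=2/L+2\eta$, which is at most 1 for large $m$. By (3),

$$
(1-\tau)^2=1-(1-\eta)q\le(1-\theta)^2+\zeta\theta\le(1-\theta+\sqrt\zeta\,\theta)^2 .
$$

Thus $\tau\ge(1-\sqrt\zeta)\theta$, and so $\theta\le(1+o(1))\,\tau_*I(s')/\log2$. Inserting this and (5) into (4) yields $I(s)\le(\tau_*+o(1))(\log_2m)\,I(s')$. ∎

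### B.3. Proof of Theorem 2, Part 1

By (2) it suffices to show that $K_{1/2}(s)\le2I(s)$. We couple the input with a sample from its posterior. Liu & Zadik (2026) use such a coupling to compare estimation error with rate–distortion quantities; see also arXiv:2612.49174 for related comparisons with entropic transport.

Let $J$ be uniform on $[m]$. Let $Y_t=ts_J+B_t$ for $t\in[0,1]$, where $B$ is an independent standard Brownian motion. Given the path up to time $t$, the posterior of $J$ is
$$\pi_i(t)\propto\exp\big(\langle s_i,Y_t\rangle-t\|s_i\|^2/2\big).$$
Put $\mu_t=\sum_i\pi_i(t)s_i$ and $M(t)=\mathbb E\|s_J-\mu_t\|^2$.

We use two standard facts. First, $W_t=Y_t-\int_0^t\mu_v\,dv$ is a Brownian motion in the filtration of $Y$, and $d\pi_i=\pi_i\langle s_i-\mu_t,dW_t\rangle$ (Wonham, 1965). Second, $I(s)=\frac12\int_0^1M(t)\,dt$ (Duncan, 1970).

Draw $J'$ from $\pi(1)$, conditionally independently of $J$ given the path. Then
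$$q_{ij}=\mathbb P(J=i,J'=j)=\mathbb E[\pi_i(1)\pi_j(1)]$$
is positive and has uniform marginals. Define

$$
A_{ij}(t)=\int_0^t\langle s_i-\mu_v,s_j-\mu_v\rangle\,dv .
$$

By Itô's formula, $\pi_i(t)\pi_j(t)e^{-A_{ij}(t)}$ is a local martingale. It is bounded on $[0,1]$, so its mean at time 1 is $m^{-2}$. Equivalently,

$$
\mathbb E\big[e^{-A_{ij}(1)}\,\big|\,J=i,J'=j\big]=\frac1{m^2q_{ij}} .
$$

Jensen's inequality gives $\log(m^2q_{ij})\le\mathbb E[A_{ij}(1)\mid J=i,J'=j]$. Given the path, $s_J$ and $s_{J'}$ are independent with mean $\mu_1$. Averaging over $(i,j)$ therefore yields

$$
0\le I(J;J')\le\int_0^1\mathbb E\|\mu_1-\mu_t\|^2dt=\int_0^1\big(M(t)-M(1)\big)dt=2I(s)-M(1). \tag{8}
$$

Finally, Jensen's inequality with the probability vector $(mq_{ij})_j$ gives

$$
-\log\Big(\frac1m\sum_je^{-D_{ij}/2}\Big)\le\sum_jmq_{ij}\Big(\frac{D_{ij}}2+\log(m^2q_{ij})\Big).
$$

Average over $i$ and use $\mathbb ED_{JJ'}=2M(1)$. By (8),
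$$K_{1/2}(s)\le M(1)+I(J;J')\le2I(s).\qquad∎$$

### B.4. Proof of Theorem 3

Put $\gamma=\epsilon/2$. Fix an integer $n$ so large that $n^{\gamma/2}\ge4$ and $\alpha+1\le\epsilon\log n$, where $\alpha^2=2\log n$. Let $R\to\infty$ through the integers, and set

$$
t=\lceil\gamma R\rceil,\qquad g=\lceil(\tfrac12+\gamma)R\rceil,\qquad b=\lceil(\tfrac12+2\gamma)R\rceil,\qquad\delta=n^{-\gamma R/3}.
$$

For large $R$ we have $t,g,b<R$. Let $k$ be the largest integer with $(2t+1)^k<2^t$. Then $k=\Theta(R/\log R)$.

#### B.4.1. Words and Hubs

We work with $R\times n$ matrices and the entrywise inner product. Let $\mathcal U$, the set of *words*, consist of the 0/1 matrices with exactly one 1 in each row. Let $\mathcal H$ consist of the matrices that have

- entries in $\{0,1,2\}$, with at most one nonzero entry in each row,
- at most $(R+t)/2$ nonzero rows, and
- squared norm at most $2R$.

The two sets are disjoint, $|\mathcal U|=n^R$, and $|\mathcal H|\le3^Rn^{(R+t)/2}$. Write $\mathcal V=\mathcal U\cup\mathcal H$. A *slice* is a set of the form

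$$
E=\{x\in\mathcal V:\langle x,y_a\rangle=c_a\text{ for all }a\in[r]\},
$$

where $1\le r\le k-1$, $y_a\in\mathcal V$ and $c_a\in\mathbb R$.

The next lemma is an exact form of Maurey's sparsification (Pisier, 1981). Its proof is a pigeonhole partial-coloring argument in the style of Beck (1981).

**Lemma 2.** *Every slice that meets $\mathcal U$ also meets $\mathcal H$.*

*Proof.* Let $x\in E\cap\mathcal U$, and let $u_j$ be the position of the 1 in row $j$. Attach to that row the vector

$$
v_j=\big(1,y_1(j,u_j),\dots,y_r(j,u_j)\big)\in\{0,1,2\}^{r+1}.
$$

For any $t$ rows, the $2^t$ subset sums of these vectors take at most $(2t+1)^k<2^t$ values. Hence two different subsets have the same sum. Removing their intersection leaves disjoint sets $A$ and $B$ with the same sum. The first coordinate shows that $|A|=|B|\ge1$.

Double the rows in $A$ and erase those in $B$. This changes none of the inner products with $y_1,\dots,y_r$. Repeat on the untouched rows until fewer than $t$ remain.

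At the end, $p$ rows are doubled and $p$ are erased, where $0\le R-2p<t$. The resulting matrix has $R-p\le(R+t)/2$ nonzero rows and squared norm $R+2p\le2R$. It lies in $E\cap\mathcal H$. ∎

#### B.4.2. The Two Constellations

Draw $N=n^b$ independent uniform words. For a slice $E$, let $p_E=|E\cap\mathcal U|/|\mathcal U|$, and let $\hat p_E$ be the fraction of the draws that lie in $E$.

We have $|\mathcal V|\le(2n+1)^R$, and the inner product of a word with an element of $\mathcal V$ lies in $\{0,\dots,2R\}$. So there are at most $F=((2n+1)^R(2R+1))^k$ nonempty sets $E\cap\mathcal U$. Put $\Lambda=\log(4F)=O(R^2)$. For each such set, Bernstein's inequality gives

$$
|\hat p_E-p_E|\le\sqrt{\frac{2p_E\Lambda}N}+\frac{2\Lambda}{3N}\le\delta p_E+\frac{2\Lambda}{\delta N}
$$

with probability at least $1-2e^{-\Lambda}$. For large $R$ we have $\delta^2n^{b-g}\ge n^{\gamma R/3-1}\ge2\Lambda$. By the union bound we can therefore fix the draws so that

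$$
|\hat p_E-p_E|\le\delta\,(p_E+n^{-g})\qquad\text{for every slice }E. \tag{9}
$$

Define multiplicities $a$ and $a'$ on $\mathcal V$ as follows.

- For $x\in\mathcal H$, let $a(x)=a'(x)=n^{2R-g}$.
- For $x\in\mathcal U$, let $a(x)=n^R$, and let $a'(x)$ be $n^{2R-b}$ times the number of draws equal to $x$.

Every nonzero multiplicity is at least $n^R$. Both functions give total mass $n^{2R}$ to $\mathcal U$. Both give $\mathcal H$ the same mass, which is at most

$$
n^{2R}\cdot3^Rn^{(1-\gamma R)/2}\le n^{2R}\sqrt n\,(3/4)^R .
$$

Their common total is thus $m=(1+o(1))n^{2R}$.

To form $s$, create $a(x)$ samples of *type* $x$ for each $x\in\mathcal V$. Place sample $i$, of type $x$, at

$$
s_i=\alpha\Big(x,\ \sqrt{2R+1-\|x\|^2}\;e_i\Big)\in\mathbb R^{R\times n}\oplus\mathbb R^m .
$$

Form $s'$ from $a'$ in the same way. Samples with type in $\mathcal U$ are leaves, and the others are hubs. Number the samples so that every hub has the same index and type in both constellations.

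Distinct samples of types $x$ and $y$ are at squared distance

$$
2\alpha^2\big(2R+1-\langle x,y\rangle\big)>0. \tag{10}
$$

#### B.4.3. The Histograms Are Close

We first claim that every slice satisfies

$$
|a'(E)-a(E)|\le\delta\,a(E). \tag{11}
$$

If $E$ misses $\mathcal U$, the left side is zero. Otherwise Lemma 2 gives $a(E)\ge n^{2R}(p_E+n^{-g})$, while the left side equals $n^{2R}|\hat p_E-p_E|$. So (11) follows from (9).

By (10), a distance matrix reveals which indices of a tuple are equal. It is therefore enough to compare the numbers of tuples $(i,j_2,\dots,j_r)$ of *distinct* indices, with $2\le r\le k$, whose types have prescribed inner products $c_{uv}$ for $u<v$. For $x_1\in\mathcal V$ put

$$
W(x_1)=\sum_{x_2,\dots,x_r\in\mathcal V}\ \prod_{u=2}^ra(x_u)\ \mathbf 1\big\{\langle x_u,x_v\rangle=c_{uv}\text{ for all }1\le u<v\le r\big\},
$$

and define $W'$ in the same way using $a'$.

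Suppose sample $i$ has type $x_1$ in $s$. When the indices are chosen one at a time, distinctness removes at most $k$ of the at least $n^R$ samples of any type that occurs. So the number of tuples lies between $(1-kn^{-R})^kW(x_1)$ and $W(x_1)$. The same holds for $s'$ and $W'$.

Now replace $a$ by $a'$ in one factor at a time. With the other variables fixed, the admissible values of the remaining variable form a slice or the empty set. By (11), each replacement multiplies the sum by a number in $[1-\delta,1+\delta]$. Hence

$$
(1-\delta)^kW(x_1)\le W'(x_1)\le(1+\delta)^kW(x_1)\qquad\text{for all }x_1\in\mathcal V .
$$

A hub has the same type in $s$ and $s'$. A leaf may not, but $W$ is constant on $\mathcal U$. Indeed, permuting the entries within each row preserves $a$ and all inner products, and these permutations act transitively on $\mathcal U$.

For large $R$, the constellations are thus $(2k\delta+2k^2n^{-R})$-close at every order up to $k$. Since $\log m=2R\log n+o(1)$, there is $c=c(\epsilon)>0$ such that this quantity is at most $m^{-c}$ and $k\ge c\log m/\log\log m$.

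#### B.4.4. The Information Differs

Let $\bar s$ and $\bar s'$ be the sub-constellations of leaves. The hubs form a vanishing fraction of the samples. By Lemma 1(a), removing them changes each mutual information by $o(\log m)$.

In $\bar s$, partition the samples by type. The type has $R$ independent uniform rows. The first $Rn$ coordinates transmit each row as one of $n$ orthogonal vectors of norm $\alpha$. By Lemma 1(c), they carry at least
$$R(\log n-\alpha-1)\ge(1-\epsilon)R\log n$$
nats about the type. The samples of one type form a translate of $n^R$ orthogonal vectors of squared norm $\alpha^2(R+1)$. By Lemma 1(c) again, they carry at least $R\log n-O(\sqrt R)$ nats. Lemma 1(a) now gives

$$
I(\bar s)\ge(2-\epsilon-o(1))R\log n=(1-\epsilon/2-o(1))\log m .
$$

In $\bar s'$ there are at most $n^b$ types. The samples of type $x$ lie at squared distance $\alpha^2(R+1)$ from $(\alpha x,0)$. Parts (a) and (b) of Lemma 1 give

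$$
I(\bar s')\le b\log n+(R+1)\log n=(\tfrac34+\epsilon/2+o(1))\log m .
$$

Taking $R$ large completes the proof. ∎
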